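# The Price of Resisting PAC Identification in Federated Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated personalization, clients jointly train a global model while each keeps a local model to itself. London showed that, under a few specific protocols, a conspicuous attack lets the server PAC learn the local models. He conjectured that stronger defenses, such as secure computation, can be broken too. We answer this question for all protocols at once, in a Gaussian model of recommendation, by determining up to universal constants how accurately the global model can be learned while local models stay unidentifiable. Suppose a client holds $\lambda$ times the data needed to learn its own model. Making identification rare then multiplies the required number of clients by $\lambda$ without cryptography, by $\lambda^{1/2}$ with ideal secure computation, and by $\lambda^{1/3}$ if the server is also passive and the noise level is known. Below these thresholds, every accurate protocol falls to a spectral attack that no client can detect. When clients share few items, the last bound holds even with an honest majority.

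## 1 Introduction

Recommender systems work because users have something in common. A model of the items, fitted to a large population, makes each person's feedback go further. Federated learning [18] tries to keep this benefit without collecting the feedback. In *federated personalization*, the item model is global and trained jointly, while the parameters describing a user are local and never transmitted.

London [17] observed that withholding a model is different from hiding it. He called a client *PAC identifiable* if the server can learn a predictor that nearly agrees with the client's own, and he proved that three gradient protocols have this weakness. His attack repeatedly sends an all-zero global model, which a client could notice and refuse. He conjectured that more sophisticated defenses, including secure multiparty computation, would also fall to suitable attacks.

Attacks on particular protocols cannot decide this. The underlying question is whether identification is a consequence of learning itself: *when must every protocol that learns the global model expose the local ones?*

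We give a tight answer. Let the latent dimension be $k$, let each client rate $N$ items, and let each item be rated $m$ times. Two ratios govern the problem:
$$r\triangleq k/m,\qquad \lambda\triangleq N\epsilon^2/k .$$
Without privacy, the optimal error of the global model is of order $r$. The ratio $\lambda$ compares a client's data with the $k/\epsilon^2$ noisy ratings that determine its local model to error $\epsilon$. For $\lambda\ge1$, making identification to error $\epsilon$ sufficiently rare has the following price.

| Protocol | Server | Optimal error (capped at 1) | Ratings per item for constant error |
|---|---|---|---|
| Any interactive protocol | malicious | $\lambda r$ | $k\lambda$ |
| Ideal secure computation | malicious | $r+\lambda r^2$ | $k\lambda^{1/2}$ |
| Ideal secure computation | passive | $r+\lambda r^3$ | $k\lambda^{1/3}$ |

Theorem 1 also gives the dependence on the attacker's success probability. The lower bounds place no restriction on the form or length of messages. The attacks on secure computation run in polynomial time and need no knowledge of the training algorithm.

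**Note.** *Proofs are collected in Appendix A.*

### 1.1 Related Work

Attacks on federated learning usually target a given algorithm. Examples include attacks on matrix factorization [10, 17], and attacks that evade secure aggregation [5] through inconsistent models [19] or fake clients [4]. We borrow the use of fake clients from the latter. Work on private personalization [13, 20] imposes differential privacy. Lower bounds under that requirement do not show that any local model can be learned.

Our security notion is an instance of the *reconstruction robustness* of Balle et al. [1]. Weak differential privacy is known to prevent reconstruction [1, 3]. Cairney-Leeming et al. [9] locate the transition in the privacy parameter, using an attack on output perturbation. Among results that apply to every learner, memorization bounds [6, 12] concern mutual information and do not supply a reconstruction. Closest to us, Levi and Dagan [16] reconstruct training points from every accurate learner for a convex problem, on a distribution designed by the attacker, in dimension at least the eighth power of the sample size. We use a standard factor model and obtain matching bounds. We know of no earlier tight rates, over all protocols, for protecting local models.

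Our starting identity comes from fingerprinting [7, 11] and score attacks [8]. These test whether a known record was used, and Kaplan et al. [14] argue that they need not obstruct protection against reconstruction. Our new step converts the identity into recovery of an unknown vector. We also use the additivity of Fisher information in interactive protocols [2], and posterior sampling as a privacy mechanism [23].

## 2 Threats to the Local Model

We consider three threat models, each more favorable to the defender than the last.

1. **No cryptography, malicious server.** The parties exchange messages for any finite number of rounds, using public and private randomness. The server sees every message, and can forge those of the victim's peers.
2. **Secure computation, malicious server.** An ideal trusted party applies an arbitrary randomized function to the clients' data and reveals only the result. The server supplies the inputs of every client except the victim.
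3. **Secure computation, passive server.** The trusted party is as above, and everyone behaves honestly. The server sees the result and the data of the victim's peers. (Theorem 4 reduces this to a small fraction of the peers.)

As in [17], the attacker holds the global model and tries to learn the local one. We give the true item factors to the attacker, although the honest protocol does not receive them. A privacy guarantee should not depend on ignorance of the very thing the system is built to learn.

## 3 Unidentifiability in Recommendation

There are $I$ items and $n$ clients, and $k\ge2$. The global model $V\in\mathbb R^{I\times k}$ has independent standard Gaussian entries and rows $v_i$. The local models $u_c$ are independent of $V$ and of each other, and uniform on the unit sphere of $\mathbb R^k$.

**Assumption 1.** Client $c$ rates a fixed, public set $S_c$ of $N$ items. Every item lies in exactly $m$ of these sets, so $nN=mI$.

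**Assumption 2.** Client $c$ holds $D_c=(u_c,x_c)$, where
$$x_{c,i}=\sqrt{2-\sigma^2}\;u_c\cdot v_i+\sigma\,\xi_{c,i}\qquad(i\in S_c),$$
the $\xi_{c,i}$ are independent standard Gaussians, and $\sigma\in[0,1]$.

The distribution of $D_c$ does not depend on $\sigma$. Without the global model, a client cannot tell how much of its feedback is noise. Our lower bounds apply a fortiori to clients who only estimate $u_c$, or who see only the binary labels $\operatorname{sgn}(x_{c,i})$.

A *nominal run* is an honest execution with $\sigma=1$. A protocol outputs an estimate $\hat V$, and its *risk* is $R\triangleq \mathbb E\|\hat V-V\|_F^2/(Ik)$ in a nominal run. Outputting zero has risk 1.

The attacker's error is its disagreement with the client on a random Gaussian item $v$:
$$\operatorname{err}(\hat u,u)\triangleq\Pr_v\{\operatorname{sgn}(\hat u\cdot v)\ne\operatorname{sgn}(u\cdot v)\}=\angle(\hat u,u)/\pi .$$
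By uniform convergence, this is within $O(\sqrt{k/I})$ of the catalog average used in [17], with high probability.

**Definition 1.** A protocol is *$(\epsilon,\delta)$-unidentifiable* in a threat model if, for every client $c$, no permitted server outputs $\hat u$ with $\operatorname{err}(\hat u,u_c)\le\epsilon$ with probability greater than $\delta$. In models 1 and 2, this must hold for every noise level $\sigma\in[0,1]$ of the victim. Against a passive server, it need only hold in the nominal run.

Here $\delta$ bounds the probability of *success*. Merely ruling out success with probability near one would be too weak, since letting each client abstain on a coin flip achieves that.

We write $\lesssim$ and $\asymp$ for relations that hold up to universal constants.

**Theorem 1.** *There is a universal $\epsilon_0>0$ such that, under Assumptions 1 and 2, for every $\epsilon\in(0,\epsilon_0]$ and $\delta\in[2^{-k},1]$, the optimal risk of an $(\epsilon,\delta)$-unidentifiable protocol in threat model $j\in\{1,2,3\}$ is*
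$$R_j^*\asymp\min\left\{1,\;\; r+\lambda r^{\,j},\;\; r/\delta\right\}.$$

The last term is attained by collecting raw data from a $\delta$ fraction of the clients. So once the target risk is well below $\lambda r^j$, no encoding or cryptography improves on sacrificing some clients outright. In particular, a protocol in this regime with the non-private risk $O(r)$ lets the server identify a client with constant probability.

## 4 Attacks and Protocols

We first give the attacks, then the protocols that match them. Theorems 2–4 hold for all $\epsilon,\delta\in(0,1]$.

### 4.1 A Spectral Attack

Regard $x_c$ and $\xi_c$ as vectors in $\mathbb R^I$ that vanish outside $S_c$. For a matrix or vector $A$, let $A_J$ denote $A$ with the rows outside $J$ set to zero. Put $F\triangleq\hat V-V$.

An accurate estimate must respond to the noise in its inputs. In a nominal run of any protocol,
$$\sum_c\mathbb E\,\langle F,\;\xi_cu_c^\top\rangle\ \ge\ Ik\,(1-\sqrt R). \tag{1}$$
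A fingerprinting attack would use one summand as a membership test, which requires knowing $u_c$. We instead use the fact that $\xi_cu_c^\top$ has rank one, with the local model as its right factor. The attacker builds a matrix $A$ whose columns correlate with $\xi_c$, and a *probe* $Z$ that is roughly $\xi_cu_c^\top$ plus independent noise.

**Protocol 1** Spectral Attack
```
procedure SPECTRAL(A, Z)
    Q ← orthonormal basis for the column space of A
    return the top right singular vector of QᵀZ, with a random sign
```

Projecting onto $Q$ leaves a noise matrix of size at most $k\times k$. The following lemma says how much signal is then needed.

**Lemma 1.** *Let $Y=au^\top+\Gamma$, where $\|u\|=1$, $a\neq0$ and $\|a\|\ge2\|\Gamma\|/\epsilon$. If $\hat u$ is a top right singular vector of $Y$, then one of $\pm\hat u$ has error at most $\epsilon$.*

### 4.2 Counterfeit Peers

A malicious server can manufacture a probe. It splits the global model into two independent parts and simulates a population that responds to only the first. The victim's response to the second part looks like noise, so the protocol treats it as noise. We attack a victim with $\sigma\le1/2$.

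**Protocol 2** Counterfeit Federation
```
procedure SERVER(V, c)
    b ← √(1 − σ²);  draw a standard Gaussian matrix V′
    W ← (V − bV′)/√(1 + b²);   Z ← (bV + V′)/√(1 + b²)
    Generate nominal data for all clients but c, with global model W
    Run the protocol faithfully with these clients and the real client c
    Compute a matrix A_c (specified below) as though W were the truth
    return SPECTRAL(A_c, Z)
```

The inputs and messages have exactly the joint distribution of a nominal run. No test on them can detect the attack, whether it is run by the client or inside a secure computation.

Without cryptography, we take $A_c=\mathbb E[\xi_cu_c^\top\mid V,\Pi]$, where $\Pi$ is the transcript.

**Theorem 2.** *Every $(\epsilon,\delta)$-unidentifiable protocol in model 1 has $R\gtrsim\min\{1,\lambda r,r/\delta\}$.*

### 4.3 Secure Computation

When only $\hat V$ is visible, the estimation error itself serves as $A_c$. Define
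$$\Lambda_i\triangleq\sum_{c:\,i\in S_c}u_cu_c^\top,\qquad J_c\triangleq\{i\in S_c:\|\Lambda_i-u_cu_c^\top\|\le L\},\qquad L\triangleq C_1/r,$$
where $C_1$ is a large constant. The set $J_c$ omits a few atypical items and depends only on the victim's peers. We run Protocol 2 with $A_c=F_{J_c}$.

**Theorem 3.** *Every $(\epsilon,\delta)$-unidentifiable protocol in model 2 has $R\gtrsim\min\{1,\lambda r^2,r/\delta\}$.*

### 4.4 Passive Servers

A passive server cannot plant a probe, but one is already present. The peers' data determine $V$ only up to variance about $r$. The victim responds to the undetermined part, and the attacker knows that part. This probe is weaker by a factor $r$ in variance, which explains the third exponent.

**Protocol 3** Passive Attack
```
procedure SERVER(V, V̂, c, data of the peers)
    V̄ ← posterior mean of V given the peers' data      ▷ ridge regression
    Z ← V − Σ_{c′ ≠ c} ξ_{c′} u_{c′}ᵀ                  ▷ residuals under V
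    return SPECTRAL(V̂ − V̄ restricted to J_c, Z)
```

When clients have few items in common, the sum defining $Z$ can be estimated from a small random coalition.

**Theorem 4.**

*(a) Every $(\epsilon,\delta)$-unidentifiable protocol in model 3 has $R\gtrsim\min\{1,\lambda r^3,r/\delta\}$.*

*(b) Suppose that any two clients share at most $\omega$ items, and that $m\ge k\ln(Nm)$. Suppose the passive server sees each peer's data only with probability $\theta\in(0,1]$, independently. Then $(\epsilon,\delta)$-unidentifiability still forces*
$$R\gtrsim\min\{1,\ \lambda(\theta r)^3/\omega,\ r/\delta\}.$$

For constant $\theta$ and $\omega$, an honest majority therefore improves the optimal risk by only a constant factor. Designs with $\omega=1$ exist: for a prime $q\ge\max\{N,m\}$, take the items to be $\{1,\dots,N\}\times\mathbb F_q$ and the clients to be the lines with $m$ given slopes.

For one-round protocols without cryptography, the stronger threshold $m\asymp k\lambda$ requires no tampering, no collusion and no uncertainty about $\sigma$.

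**Theorem 5.** *Suppose each client sends one message, computed from its data and from public and private randomness. If the protocol is $(\epsilon,\delta)$-unidentifiable against a passive server that sees only $V$, the public randomness and the messages, with $\delta\ge2^{-k}$, then $\ln(1/R)\lesssim(1/\lambda+\delta)/r$.*

### 4.5 Optimal Protocols

In each protocol below, a client contributes once. Let $w_c$ be the unit vector in the direction of $u_c+g_c$, where $g_c\sim\mathcal N(0,\mathrm{Id}/k)$ is private, and let $\kappa\triangleq\mathbb E[w_c\cdot u_c]$. Sums run over the raters of item $i$, and $C$ is a large constant.

- **Local noise (model 1).** The client sends $w_c$ and $\tilde x_{c,i}=x_{c,i}+\mathcal N(0,\tau^2)$, where $\tau^2=C(1+\lambda)$. The server outputs $\hat v_i=\frac r\kappa\sum_c\tilde x_{c,i}w_c$.
- **Central noise (model 2).** Output $\hat v_i=\frac r\kappa\big(\sum_cx_{c,i}w_c+\mathcal N(0,\tau^2\mathrm{Id})\big)$, with the same $\tau$.
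- **Posterior sampling (model 3).** Draw a sample from the posterior of $V$ given all data. Add $\mathcal N(0,\tau^2)$ to each entry, where $\tau^2=C\lambda r^3$.
- **Subsampling (any model).** Each client contributes its raw data with probability $\delta/2$, and otherwise abstains.

**Theorem 6.** *For $\epsilon\le\epsilon_0$, $\delta\ge2^{-k}$ and $r$ below a universal constant, these protocols are $(\epsilon,\delta)$-unidentifiable in the stated models. Their risks are $O(r+\lambda r)$, $O(r+\lambda r^2)$, $O(r+\lambda r^3)$ and $O(r/\delta)$, respectively.*

## 5 Discussion and Future Work

In this model, London's conjecture holds below an explicit population size and fails above it. Secure computation lowers that size polynomially, but the size still grows with the amount of data per client.

Some collusion is necessary to break secure computation. If $m$ is a large multiple of $k+\ln I$, then with high probability every $\Lambda_i\succeq\mathrm{Id}/(8r)$. Least squares plus Gaussian noise of covariance $8r\,\mathrm{Id}-\Lambda_i^{-1}$ is then distributed as $\mathcal N(v_i,8r\,\mathrm{Id})$, whatever the local models are.

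Our results have limits. The model is Gaussian, and the upper bounds assume that clients know their local models. The active attacks use a victim whose ratings are cleaner than the nominal level, while the guarantee for posterior sampling relies on that level being exact. The attacks behind Theorems 2 and 5 need not be efficient.

One case outside our three models remains open: a passive server facing a multi-round protocol without cryptography. Such a server can resample the peers' data given $V$ and the transcript, so Theorem 4(a) applies without colluders. The threshold therefore lies between $k\lambda^{1/3}$ and $k\lambda$. Theorem 5 suggests the latter.

## A Deferred Proofs

Unless stated otherwise, probabilities refer to a nominal run. We write $D$ for all the data, $D_{-c}$ for the data of the peers of $c$, and $\|\cdot\|$ for the Euclidean or operator norm.

### A.1 Preliminaries

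Given $D$, the rows $v_i$ are independent $\mathcal N(\mu_i,\Sigma_i)$, where $\Sigma_i=(\mathrm{Id}+\Lambda_i)^{-1}$ and $\mu_i=\Sigma_i\sum_cx_{c,i}u_c$. Conditioning also on $\hat V$ changes nothing. The matrix
$$H\triangleq V-\sum_c\xi_cu_c^\top$$
has rows $h_i=\Sigma_i^{-1}(v_i-\mu_i)$. Given $(D,\hat V)$, these are independent $\mathcal N(0,\mathrm{Id}+\Lambda_i)$.

It follows that $\mathbb E\langle\hat V,H\rangle=0$. Also $\mathbb E\langle V,\xi_cu_c^\top\rangle=0$. The left side of (1) therefore equals $\mathbb E\langle\hat V,V\rangle=Ik+\mathbb E\langle F,V\rangle$, and Cauchy–Schwarz gives (1).

Similarly, $\mathbb E\langle F,-H\rangle=Ik$ and $\mathbb E\|H\|_F^2=I(k+m)$, so
$$R\ge r/(1+r). \tag{2}$$
In Theorems 2–4 we may thus assume $R\le1/4$ and $m\ge C_0k$, for a large constant $C_0$. The right side of (1) is then at least $Ik/2$, and $R\ge r/2$.

We use four standard facts.

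**(F1)** Let $\Gamma$ be a random matrix of size at most $k\times k$. Suppose $\Pr\{|y^\top\Gamma y'|>z\}\le2e^{-z^2/2s^2}$ for all unit $y,y'$ and all $z>0$. Then $\|\Gamma\|\lesssim s\sqrt k$ with probability at least $1-2^{-k}$. This is a union bound over $1/4$-nets [22, §4.4].

**(F2)** Let $\Lambda$ be a sum of $m'$ independent copies of $u_cu_c^\top$. With probability at least $1-2e^{-z^2}$, all eigenvalues of $(k\Lambda)^{1/2}$ are within $O(\sqrt k+z)$ of $\sqrt{m'}$ [22, Theorems 3.4.6 and 4.6.1]. So for large $C_1\ge8$ and $C_0$, and $i\in S_c$,
$$\Pr\{\|\Lambda_i\|>L\}\le2e^{-m},\qquad \Pr\{\Lambda_i-u_cu_c^\top\not\succeq\mathrm{Id}/(8r)\}\le2e^{-m/C_1}.$$

**(F3)** For any event $B$, we have $\mathbb E[\|\xi_c\|^2\mathbb 1_B]\le4N\Pr(B)+4$. Indeed,
$$\mathbb E(\|\xi_c\|^2-4N)_+\le4\,\mathbb Ee^{\|\xi_c\|^2/4-N}=4(\sqrt2/e)^N.$$

**(F4)** Retain each of $m'$ raters of item $i$ independently with probability $p$. The estimator $\frac k{pm'}\sum x_{c,i}u_c$, summed over retained raters, is unbiased given $v_i$. Since $\mathbb Ex_{c,i}^2=2$, its mean squared error is at most $2k^2/(pm')$. The posterior mean does at least as well.

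### A.2 Proof of Lemma 1

Let $\gamma=\epsilon\|a\|/2\ge\|\Gamma\|$. Then $\|Y\|\ge\|a\|-\gamma\ge\gamma/\epsilon$. For some unit vector $y$,
$$\|Y\|\,\hat u=Y^\top y=(a\cdot y)\,u+\Gamma^\top y .$$
The component of $\hat u$ orthogonal to $u$ therefore has norm at most $\gamma/\|Y\|\le\epsilon$. So one of $\pm\hat u$ is within angle $\pi\epsilon/2$ of $u$. ∎

### A.3 Proof of Theorem 2

We first record what Protocol 2 implies about a nominal run.

**Lemma 2.** *Let the protocol be $(\epsilon,\delta)$-unidentifiable in model 1 or 2. Let $A_c\in\mathbb R^{I\times k}$ vanish outside $S_c$ and be a function of $V$, $D_{-c}$ and the server's transcript. Let $Q_c$ be an orthonormal basis for its column space. Then, for a universal $C_2$,*
$$\Pr\{\|Q_c^\top\xi_c\|\ge C_2\sqrt k/\epsilon\}\le4\delta .$$

*Proof.* In Protocol 2, $W$ and $Z$ are independent standard Gaussian matrices with $W+bZ=\sqrt{2-\sigma^2}\,V$. Hence
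$$x_c=(Wu_c)_{S_c}+\zeta,\qquad \zeta\triangleq b(Zu_c)_{S_c}+\sigma\xi_c .$$
Since $b^2+\sigma^2=1$, the vector $\zeta$ is standard Gaussian on $S_c$ and independent of $(W,u_c)$. So $(W,\zeta,D,\Pi)$ has the law that $(V,\xi_c,D,\Pi)$ has in a nominal run.

Given $(W,\zeta,D,\Pi)$, the rows of $Z$ in $S_c$ are independent $\mathcal N(b\zeta_iu_c,\ \mathrm{Id}-b^2u_cu_c^\top)$. Therefore
$$Q_c^\top Z=b\,(Q_c^\top\zeta)\,u_c^\top+\Gamma,$$
where $\Gamma$ conditionally satisfies (F1) with $s=1$. Also $b\ge1/2$.

Whenever $\|Q_c^\top\zeta\|\ge C_2\sqrt k/\epsilon$, Lemma 1 thus applies with conditional probability at least $1/2$. The random sign is correct with probability $1/2$. As the attack succeeds with probability at most $\delta$, the claim follows. ∎

Include the public randomness and the server's randomness in $\Pi$, and let $G_c=\mathbb E[\xi_cu_c^\top\mid V,\Pi]$.

Given $V$, the clients' data and private coins are independent across clients. Each client message is a function of the preceding transcript and of one client's data and coins, so conditioning on it preserves this independence. By induction, the clients are independent given $(V,\Pi)$. For $c\ne c'$, it follows that
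$$\mathbb E\langle G_c,G_{c'}\rangle=\mathbb E\langle\xi_cu_c^\top,\xi_{c'}u_{c'}^\top\rangle=0 .$$
Since $F$ is a function of $(V,\Pi)$, inequality (1) gives
$$Ik/2\le\mathbb E\Big\langle F,\sum_cG_c\Big\rangle\le\Big(RIk\sum_c\mathbb E\|G_c\|_F^2\Big)^{1/2}. \tag{3}$$

Take $A_c=G_c$ in Lemma 2. The vector $G_cu_c$ lies in the span of $Q_c$, so
$$\mathbb E\|G_c\|_F^2=\mathbb E[\xi_c\cdot G_cu_c]\le\mathbb E\big[\|Q_c^\top\xi_c\|\,\|G_c\|_F\big].$$
By Cauchy–Schwarz, Lemma 2 and (F3),
$$\mathbb E\|G_c\|_F^2\le\mathbb E\|Q_c^\top\xi_c\|^2\lesssim k/\epsilon^2+\delta N=N(1/\lambda+\delta).$$
Substituting in (3) and using $nN=mI$ yields $R\gtrsim r/(1/\lambda+\delta)$. ∎

### A.4 Proof of Theorem 3

Let $f_c\triangleq F_{J_c}u_c$. The next lemma also serves for Theorem 4.

**Lemma 3.** *Let $t\ge\sqrt k$. Suppose each client has an event $B_c$, possibly involving auxiliary randomness, such that $\Pr(B_c)\le\beta$ and*
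$$\mathbb E\big[(1-\mathbb 1_{B_c})\,f_c\cdot\xi_c\big]\le t\,\big(\mathbb E\|f_c\|+\sqrt{Nr}\big). \tag{4}$$
*Then $R\gtrsim\min\{1,\ r/\beta,\ Nr^2/t^2\}$.*

*Proof.* We split the left side of (1) into three parts.

*Items outside $J_c$.* The sets $J_c$ depend only on the local models, and $i\in S_c\setminus J_c$ implies $\|\Lambda_i\|>L$. By (F2),
$$\mathbb E\Big\|\sum_c(\xi_c)_{S_c\setminus J_c}u_c^\top\Big\|_F^2=\sum_c\mathbb E|S_c\setminus J_c|\le2mIe^{-m}\le I .$$
This part is therefore at most $\sqrt{RIk}\,\sqrt I$.

*Clients for which $B_c$ occurs.* For a fixed set $\mathcal B$ of clients, let
$$X_{\mathcal B}=\Big\|\sum_{c\in\mathcal B}(\xi_c)_{J_c}u_c^\top\Big\|_F .$$
Given the local models, this is a $\sqrt m$-Lipschitz function of the Gaussians $\xi$, with mean at most $\sqrt{|\mathcal B|N}$. Gaussian concentration and a union bound give
$$\Pr\Big\{\max_{\mathcal B}\big(X_{\mathcal B}-\sqrt{|\mathcal B|N}\big)>z\Big\}\le2^ne^{-z^2/2m}.$$
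For the random set $\mathcal B=\{c:B_c\text{ occurs}\}$, integration yields $\mathbb EX_{\mathcal B}^2\lesssim\beta nN+mn$. This part is $\lesssim\sqrt{RIk}\,\sqrt{\beta mI+mn}$.

*The remainder.* If $i$ lies in some $J_c$, then $\|\Lambda_i\|\le L+1$. Hence $\sum_c\|f_c\|^2\le(L+1)\|F\|_F^2$, and so $\sum_c\mathbb E\|f_c\|\lesssim\sqrt{RIk}\,\sqrt{n/r}$. Because $R\ge r/2$, the quantity $n\sqrt{Nr}=\sqrt{nIk}$ obeys the same bound. By (4), this part is $\lesssim\sqrt{RIk}\;t\sqrt{n/r}$.

Add the three parts, square, and use $m=k/r\le t^2/r$ to obtain
$$Ik\lesssim R\,\big(I+\beta mI+t^2n/r\big).$$
Since $n/(Ik)=1/(Nr)$, this gives $1\lesssim R\,\big(1+\beta/r+t^2/(Nr^2)\big)$. ∎

For Theorem 3, take $A_c=F_{J_c}$ in Lemma 2 and let $B_c$ be the event bounded there. Since $f_c$ lies in the span of $Q_c$, we have $f_c\cdot\xi_c\le\|f_c\|\,\|Q_c^\top\xi_c\|$. So (4) holds with $t=C_2\sqrt k/\epsilon$ and $\beta=4\delta$. Finally, $Nr^2/t^2\asymp\lambda r^2$. ∎

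### A.5 Proof of Theorem 4

Fix the victim $c$ and write $u=u_c$. In part (a), let $\mathcal A$ be the set of all peers, and set $p=1$. In part (b), the server splits its coalition by fair coins into $\mathcal A$ and $\mathcal A'$, and we set $p=\theta/2$.

Let $\bar V$ be the posterior mean of $V$ given the data of $\mathcal A$. Let $Q$ be an orthonormal basis for the column space of $(\hat V-\bar V)_{J_c}$. Let $\mu$ be the matrix with rows $\mu_i$, and put
$$\hat\xi\triangleq x_c-(\mu u)_{S_c}=\xi_c+((V-\mu)u)_{S_c},\qquad B_c\triangleq\{\|Q^\top\hat\xi\|\ge t_0\},$$
with $t_0$ chosen below. Both $Q$ and $\hat\xi$ are functions of $(D,\hat V,\mathcal A)$.

**Step 1: the full probe.** The probe of Protocol 3 is $Z^*=H+\xi_cu^\top$. Its row $i\in S_c$ equals
$$\hat\xi_i\,u+(\mathrm{Id}-uu^\top\Sigma_i)\,h_i .$$
Given $(D,\hat V,\mathcal A)$, the second terms are independent centered Gaussians, with covariance
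$$\Sigma_i^{-1}-(2-u^\top\Sigma_iu)\,uu^\top\preceq\mathrm{Id}+\Lambda_i-uu^\top .$$
For $i\in J_c$, this is at most $(1+L)\mathrm{Id}$. By (F1),
$$Q^\top Z^*=(Q^\top\hat\xi)\,u^\top+\Gamma,\qquad \|\Gamma\|\lesssim\sqrt{Lk}\asymp\sqrt m, \tag{5}$$
with conditional probability at least $1/2$. In part (a), take $t_0$ to be a large multiple of $\sqrt m/\epsilon$. Lemma 1 then gives $\Pr(B_c)\le4\delta$.

**Step 2: a small coalition.** In part (b), given $\mathcal A$, each remaining peer lies in $\mathcal A'$ independently with probability $p'=p/(1-p)$. The server runs Protocol 1 on $(\hat V-\bar V)_{S_c}$ and
$$Z=V-\sum_{c'\in\mathcal A}\xi_{c'}u_{c'}^\top-\frac1{p'}\sum_{c'\in\mathcal A'}\xi_{c'}u_{c'}^\top=Z^*+\sum_{c'\notin\mathcal A\cup\{c\}}\eta_{c'}\,\xi_{c'}u_{c'}^\top .$$
Here $\eta_{c'}=1-\mathbb 1\{c'\in\mathcal A'\}/p'$. Given $(V,D,\hat V,\mathcal A)$, these variables are independent and centered, with range $1/p'$.

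Let $\mathcal E$ be the event that, for all $i\in S_c$,
$$\Big\|\sum_{c'\ne c:\,i\in S_{c'}}(1+\xi_{c',i}^2)\,u_{c'}u_{c'}^\top\Big\|\le L .$$
For independent symmetric matrices $X_j$, the largest eigenvalue of $\sum_jX_j$ exceeds $L$ with probability at most $e^{-L/4}\operatorname{tr}\exp(\sum_j\log\mathbb Ee^{X_j/4})$ [21, Theorem 3.6]. In our case,
$$\mathbb Ee^{X_j/4}=\big(1+(\sqrt2e^{1/4}-1)/k\big)\mathrm{Id}\preceq e^{1/k}\,\mathrm{Id}.$$
Since $L\ge8m/k$ and $m\ge k\ln(Nm)$, the event $\mathcal E$ fails with probability at most $Nke^{-m/k}\le r$.

On $\mathcal E$ we have $J_c=S_c$, so the server's basis is $Q$. Let $\Gamma'=Q^\top(Z-Z^*)$, and fix unit vectors $y,y'$. The unit vector $w=Qy$ is supported on $S_c$, and
$$y^\top\Gamma'y'=\sum_{c'}\eta_{c'}\,(w\cdot\xi_{c'})(u_{c'}\cdot y').$$
Each $w\cdot\xi_{c'}$ has at most $\omega$ nonzero terms. So on $\mathcal E$,
$$\sum_{c'\ne c}(w\cdot\xi_{c'})^2(u_{c'}\cdot y')^2\le\omega\sum_{i\in S_c}w_i^2\sum_{c'\ne c}\xi_{c',i}^2(u_{c'}\cdot y')^2\le\omega L .$$
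By Hoeffding's inequality and (F1), on $\mathcal E$ we have $\|\Gamma'\|\lesssim\sqrt{\omega m}/\theta$ with probability at least $1/2$, given $(V,D,\hat V,\mathcal A)$.

Take $t_0$ to be a large multiple of $\sqrt{\omega m}/(\theta\epsilon)$. The events $B_c$, $\mathcal E$ and (5) are determined by $(V,D,\hat V,\mathcal A)$, and they hold together with probability at least $\Pr(B_c)/2-r$. Given them, Lemma 1 shows that the attack succeeds with probability at least $1/4$. Hence $\Pr(B_c)\le8\delta+2r$.

**Step 3: verifying (4).** Write $f_c=g-g'$, where $g=(\hat V-\bar V)_{J_c}u$ and $g'=(V-\bar V)_{J_c}u$. Then
$$f_c\cdot\xi_c=g\cdot\hat\xi\;-\;g\cdot(V-\mu)u\;-\;g'\cdot\xi_c .$$
Outside $B_c$, the first term is at most $t_0\|g\|$, because $g$ lies in the span of $Q$. Given $(D,\hat V,\mathcal A)$, the second is a centered Gaussian with variance at most $\|g\|^2$. In the third, $\xi_c$ is independent of $g'$. The left side of (4) is therefore at most
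$$(t_0+1)\,\mathbb E\|g\|+\mathbb E\|g'\|\le(t_0+2)\big(\mathbb E\|f_c\|+\mathbb E\|g'\|\big).$$
Since $u$ is independent of $V-\bar V$, fact (F4) with $m'=m-1$ gives $\mathbb E\|g'\|^2\le4Nr/p$. Thus (4) holds with $t\asymp t_0/\sqrt p$.

Now apply Lemma 3. In part (a), $Nr^2/t^2\asymp\lambda r^3$ and $\beta=4\delta$. In part (b), $Nr^2/t^2\asymp\lambda(\theta r)^3/\omega$ and $r/\beta\gtrsim\min\{1,r/\delta\}$. ∎

### A.6 Proof of Theorem 5

Fix $c$ and discard the rows outside $S_c$. Let $\Pi_c$ consist of the client's message and the public randomness. Using an independent Brownian bridge, the server constructs a standard matrix Brownian motion $(V_t)_{t\le1}$ with $V_1=V$. Let $\mathcal F_t$ be generated by $\Pi_c$ and $(V_s)_{s\le t}$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $D_c$.

By Gaussian conditioning, in the filtration $\mathcal G$ the process $V_t$ is a Brownian motion with drift
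$$\frac{x_c-V_tu_c}{2-t}\,u_c^\top=\mathbb E[\xi_cu_c^\top\mid\mathcal G_t].$$
By the tower property and Lévy's characterization, in $\mathcal F$ it is a Brownian motion with drift $G_t=\mathbb E[\xi_cu_c^\top\mid\mathcal F_t]$. The relative entropy of such a process with respect to Wiener measure is at most half the expected energy of its drift [15, Proposition 1]. Applied given $\Pi_c$, this bounds the mutual information:
$$\mathrm{MI}(V;\Pi_c)\le\tfrac12\,\mathbb E\int_0^1\|G_t\|_F^2\,dt. \tag{6}$$

Let $\ell$ be a large multiple of $\sqrt k/\epsilon$. Let $T$ be the first time that $\int_0^T\|G_t\|_F^2\,dt=\ell^2$, or $\infty$ if there is none. The server computes
$$Y=\int_0^{T\wedge1}G_t^\top\,dV_t$$
and returns its top right singular vector, with a random sign.

Write $Y=(Yu_c)u_c^\top+\Gamma$, where $\Gamma=Y(\mathrm{Id}-u_cu_c^\top)$. The projection removes the $\mathcal G$-drift. So $\operatorname{tr}\Gamma$, and $y^\top\Gamma y'$ for unit $y,y'$, are terminal values of continuous $\mathcal G$-martingales with quadratic variation at most $\ell^2$. The same holds in $\mathcal F$ for $\operatorname{tr}Y-\int_0^{T\wedge1}\|G_t\|_F^2\,dt$. All these variables therefore have tails $2e^{-z^2/2\ell^2}$.

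By these tails and (F1), outside an event of probability $3\cdot2^{-k}$, the event $T\le1$ implies
$$\|\Gamma\|\lesssim\ell\sqrt k\qquad\text{and}\qquad\|Yu_c\|\ge u_c^\top Yu_c=\operatorname{tr}Y-\operatorname{tr}\Gamma\ge\ell^2/2 .$$
Lemma 1 then applies, so $\Pr\{T\le1\}\le2\delta+3\cdot2^{-k}\le5\delta$.

Since $\{T\le t\}\in\mathcal F_t$, Jensen's inequality and (F3) give
$$\mathbb E\int_0^1\|G_t\|_F^2\,dt\le\ell^2+\mathbb E\big[\|\xi_c\|^2\,\mathbb 1\{T\le1\}\big]\lesssim N(1/\lambda+\delta).$$
The messages are independent given the global model and the public randomness. So by (6), the mutual information between the global model and the transcript is $\lesssim nN(1/\lambda+\delta)$. By the Gaussian rate–distortion bound, it is at least $\frac{Ik}2\ln(1/R)$. Using $nN=mI$ completes the proof. ∎

### A.7 Proof of Theorem 6

Set $K=1000$ and $\epsilon_0=1/(8\pi K)$. The next lemma is a local form of the Rényi-divergence argument for reconstruction robustness [1].

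**Lemma 4.** *Suppose the attacker's guess is a randomized function of an observation whose law, given $u_c=u$, is $P_u$. If $\int(dP_u/dP_{u'})^2\,dP_{u'}\le e^k$ whenever $\|u-u'\|\le K\pi\epsilon$, then the attacker succeeds with probability at most $2^{-k-1}$.*

*Proof.* Draw $u'$ uniformly from the cap of angular radius $K\pi\epsilon$ around $u$. By symmetry, given $u'$, the point $u$ is uniform on the corresponding cap around $u'$.

A cap of radius $\phi$ has measure proportional to $\int_0^\phi\sin^{k-2}z\,dz$, and $\sin Kz\ge(2K/\pi)\sin z$ when $0\le Kz\le\pi/2$. So if the observation were drawn from $P_{u'}$, the guess would be within angle $\pi\epsilon$ of $u$ with probability at most $(\pi/2K)^{k-1}$.

By Cauchy–Schwarz, the true success probability is at most $\big(e^k(\pi/2K)^{k-1}\big)^{1/2}\le2^{-k-1}$. ∎

Below, $d=\|u-u'\|\le K\pi\epsilon\le1/8$. We use the bound $-\frac12\ln(1-z)\le z$ for $z\in[0,\frac12]$.

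**Subsampling.** By Lemma 4, an abstaining client is identified with probability at most $2^{-k-1}$. The total success probability is thus at most $\delta/2+2^{-k-1}\le\delta$. The estimator of (F4) has risk at most $4r/\delta$.

**Local and central noise.** By symmetry, $\mathbb E[w_c\mid u_c]=\kappa u_c$. The constant $\kappa$ is positive for each $k$ and tends to $1/\sqrt2$, so $\kappa\gtrsim1$. Both estimators are unbiased given $V$. Summing variances bounds their risks by $r(2+\tau^2)/\kappa^2$ and $(2r+\tau^2r^2)/\kappa^2$, respectively.

In both cases the server's view can be simulated from $(V,\ u_c+g_c,\ \tilde x_c)$. For central noise, this is because the other inputs enter additively, and only the component of $x_{c,i}w_c+\mathcal N(0,\tau^2\mathrm{Id})$ along $w_c$ depends on $x_{c,i}$.

For this observation and any $\sigma\in[0,1]$, the integral in Lemma 4 is at most
$$e^{kd^2}\;\mathbb E\exp\!\big(2\|V_{S_c}(u-u')\|^2/\tau^2\big)=e^{kd^2}\,(1-4d^2/\tau^2)^{-N/2}\le\exp\!\big(kd^2+4Nd^2/\tau^2\big).$$
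Since $Nd^2\lesssim k\lambda$, this is at most $e^k$ when $C$ is large.

**Posterior sampling.** By (F4), the posterior mean has risk at most $2r$. A posterior sample has twice that risk, so $R\le4r+\tau^2$.

For unidentifiability, condition on $D_{-c}$, which is independent of $u_c$. Given $u_c=u$, the pairs $(v_i,\hat v_i)$ are independent across items, and their laws depend on $u$ only for $i\in S_c$.

Fix such an $i$. Let $\mathcal N(\mu',\Sigma')$ be the law of $v_i$ given $D_{-c}$, and let $s_i=\|\Sigma'\|\le1$. The vectors $v_i$ and $\hat v_i$ are jointly Gaussian, with common mean $\mu'$ and covariances $\Sigma'$ and $\Sigma'+\tau^2\mathrm{Id}$. Only their cross-covariance depends on $u$. It is the covariance of the full posterior mean, namely
$$\Sigma'-\Sigma_i=\Sigma'^{1/2}\,a_ua_u^\top\,\Sigma'^{1/2},\qquad a_u\triangleq\frac{\Sigma'^{1/2}u}{\sqrt{1+u^\top\Sigma'u}} .$$
After centering and whitening each vector, the cross-covariance becomes
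$$\Psi_u=(\Sigma'+\tau^2\mathrm{Id})^{-1/2}\,\Sigma'^{1/2}\,a_ua_u^\top .$$
As $\|\Psi_u\|\le\|a_u\|^2\le1/2$, the joint covariance $\Omega_u$ of the whitened pair satisfies $\Omega_u\succeq\mathrm{Id}/2$.

The map $z\mapsto z/\sqrt{1+\|z\|^2}$ is 1-Lipschitz, so $\|a_u-a_{u'}\|\le\sqrt{s_i}\,d$. Also $\|a_u\|\le\sqrt{s_i}$. Hence
$$\|\Psi_u-\Psi_{u'}\|_F\le2s_id\,\min\{1,\sqrt{s_i}/\tau\}.$$
The matrix $M=\Omega_{u'}^{-1/2}(\Omega_u-\Omega_{u'})\Omega_{u'}^{-1/2}$ therefore satisfies
$$\|M\|_F^2\le8\|\Psi_u-\Psi_{u'}\|_F^2\le32d^2\min\{1,s_i^3/\tau^2\}\le1/2 .$$
The factor that item $i$ contributes to the integral in Lemma 4 is $\det(\mathrm{Id}-M^2)^{-1/2}\le e^{\|M\|_F^2}$. The whole integral is thus at most
$$\exp\Big(32d^2\sum_{i\in S_c}s_i^3/\tau^2\Big).$$

By (F2), each $s_i$ exceeds $8r$ with probability at most $2e^{-m/C_1}$. By Markov's inequality, more than $Nr^3$ of them do so with probability at most $2m^3e^{-m/C_1}$. This is at most $2^{-k-1}$ when $m\ge C_0k$ and $C_0$ is large.

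Outside that event, $\sum_is_i^3\le513Nr^3$, so the exponent is $\lesssim k\lambda r^3/\tau^2$. This is at most $k$ when $C$ is large. By Lemma 4, the total success probability is at most $2^{-k-1}+2^{-k-1}\le\delta$. ∎

### A.8 Proof of Theorem 1

Inequality (2) gives $R\gtrsim\min\{1,r\}$. Theorems 2, 3 and 4(a) give $R\gtrsim\min\{1,\lambda r^j,r/\delta\}$ in model $j$. Together these imply the lower bound.

For the upper bound, outputting zero has risk 1 and is unidentifiable by Lemma 4. This suffices when $r$ exceeds a constant. Otherwise, use the best of that protocol and the applicable protocols of Theorem 6. ∎
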